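# A Short Analysis of Multi-Step Inverse Kinematics: Policy Covers via Clipped Occupancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Mhammedi, Foster, and Rakhlin (2023) that their algorithm, MusIK, learns a policy cover in every Block MDP without a reachability assumption. We give a self-contained proof, for the unmodified algorithm, from three short lemmas. It needs no auxiliary MDP, no truncated policy class, no division of states by reachability, and no inductive hypothesis on earlier covers. The main step is a deterministic inequality that bounds the coverage a learner misses by its Bellman errors, weighted by the coverage it actually attains. The proof also gives a stronger result: the number of episodes needed for a $(1/4,\varepsilon)$-policy cover scales with $1/\varepsilon$ rather than $1/\varepsilon^2$.

## 1 Introduction

An agent exploring from high-dimensional observations faces a circular problem: it needs a representation to reach new states, and it needs data from those states to learn the representation. The *Block MDP* (Du et al., 2019) isolates this problem by positing a small latent state space that can be decoded from observations. Mhammedi, Foster, and Rakhlin (2023), henceforth MFR, showed that in this model a sequence of maximum likelihood problems suffices for exploration, even if some states can barely be reached.

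Their algorithm, MusIK, takes a few lines to state. Its analysis is much longer, because it must handle three difficulties:

1. States missed at one layer can spoil exploration at all later layers.
2. The learned decoders need not agree with the true decoder or with one another.
3. The learned policies depend on the history.

**Our contributions.** We prove the main theorem of MFR at full strength by a direct argument (Table 1). A single inequality about nonnegative matrices resolves (1). Indexing the learned policies by a random observation of the target state resolves (2) and (3) together. No result of MFR is used, and the required statistical bound is proved here as well.

**Table 1.** The two analyses of MusIK. Here $C=AS^3+\log(\lvert\Phi\rvert/\delta)$, and logarithmic factors are omitted.

| | MFR | This paper |
|---|---|---|
| Hard-to-reach states | Extended MDP, $H$ truncated policy classes, four structural lemmas | Lemma 4.1 |
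| Earlier covers | Proved good by induction | No hypothesis needed |
| Decoder mismatch, history dependence | Pigeonhole step, generalized performance difference lemma | An average is at most a maximum |
| Maximum likelihood | Cited covering-number bound | Markov's inequality over a finite set |
| Episodes | $A^2S^{10}H^4C/\varepsilon^2$ | $AS^2H^5C/\varepsilon$ |

**Organization.** Section 2 fixes the model. Section 3 discusses earlier work, recalls the algorithm, and states the results. Section 4 states the three lemmas and derives the results from them. The lemmas are proved in Appendices A and B.

## 2 Problem Setting

We use the setting of MFR. A Block MDP with horizon $H$ has an observation space $\mathcal X$, a set $\mathcal A$ of $A$ actions, and a set $\mathcal S$ of $S$ latent states, identified with $[S]=\{1,\dots,S\}$. The states are partitioned into nonempty layers $\mathcal S_1,\dots,\mathcal S_H$, so $H\le S$. An episode evolves as

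$$
s_1\sim\rho,\qquad x_t\sim q(\cdot\mid s_t),\qquad s_{t+1}\sim T(\cdot\mid s_t,a_t),
$$

with $s_t\in\mathcal S_t$. The learner sees $x_t$, but not $s_t$, before choosing $a_t$. An unknown decoder $\phi_\star:\mathcal X\to\mathcal S$ satisfies $\phi_\star(x_t)=s_t$ almost surely.

**Reward-free exploration.** Let $d^\pi(s)$ be the probability that a policy $\pi$ visits $s$. Let $d^\star(s)$ be its maximum over the Markov policies $\pi:\mathcal X\to\mathcal A$.

**Definition 2.1 (Policy cover).** A set of policies $\Psi$ is an $(\alpha,\varepsilon)$-policy cover for layer $h$ if $\max_{\psi\in\Psi}d^\psi(z)\ge\alpha\, d^\star(z)$ whenever $z\in\mathcal S_h$ and $d^\star(z)\ge\varepsilon$.

**Function approximation.** The learner is given a finite class $\Phi$ of maps $\mathcal X\to[S]$.

**Assumption 2.1 (Realizability).** $\phi_\star\in\Phi$.

### 2.1 Preliminaries

Measures on a layer are row vectors. Inequalities, minima, and positive parts $(\cdot)_+$ are entrywise. A nonnegative matrix $P$ is *substochastic* if its rows sum to at most one, in which case $\|vP\|_1\le\|v\|_1$ for every $v$.

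Under a Markov policy $\pi$, the latent states form a Markov chain with transition matrices

$$
P_t^\pi(s,s')=\mathbb E_{x\sim q(\cdot\mid s)}\,T(s'\mid s,\pi(x)),\qquad s\in\mathcal S_t,\ s'\in\mathcal S_{t+1}.
$$

All maps are assumed measurable, and $\widetilde O$ suppresses logarithmic factors.

## 3 Multi-Step Inverse Kinematics: Algorithm and Main Results

### 3.1 Challenges and Related Work

A layer-by-layer method uses all earlier covers to build the next one. If the cover for layer $t$ misses probability mass $\epsilon_t$, a naive analysis gives a recursion such as $\epsilon_h\le\eta+\sum_{t<h}\epsilon_t$, where $\eta$ is the statistical error. The resulting bound is exponential in $H$. Du et al. (2019) and Misra et al. (2020) avoid this by assuming that every state can be reached with non-negligible probability.

MFR remove the assumption by *truncation*. They send hard-to-reach states to an artificial terminal state, prove multiplicative coverage by induction in the modified problem, and transfer the result back. Variants appear in Mhammedi, Block, Foster, and Rakhlin (2023), Golowich et al. (2023), and Qian et al. (2024); see Mhammedi et al. (2026, Section 3) for a recent account. Rohatgi and Foster (2025) treat Block MDPs with a different algorithm, which handles hard-to-reach states through an additional outer loop.

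The closest precursor of our argument is the *recursively clipped occupancy* of Huang, Chen, and Jiang (2023, Section 3.2). We borrow this construction and their recursion for the mass it loses. Their exploration algorithm estimates clipped occupancies for every policy in a class, and its analysis tracks two interdependent error sequences. Here clipping occurs only in the proof. Our observation is that if one clips at the learner's own coverage, the telescoping argument behind the performance difference lemma (Kakade and Langford, 2002; Bagnell et al., 2003) bounds the clipped mass directly.

Three further ingredients come from earlier work. The form of the Bayes predictor, and the reason for acting greedily with respect to it, are due to MFR. The square-root likelihood ratio argument is classical (Wong and Shen, 1995; Zhang, 2006), and we combine it with the counting step from the method of types. Giving up a factor $1-O(1/H)$ per layer to gain a faster rate is a familiar device in tabular reinforcement learning (e.g., Azar et al., 2017).

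### 3.2 The MusIK Algorithm

We restate Algorithms 1 and 2 of MFR, making the target layer explicit in the notation. For $t\le h$ and $i\in[S]$, the algorithm builds a partial policy $\hat\pi^{(i)}_{t,h}$. This policy acts at layers $t,\dots,h-1$ and reads only the observations from those layers.

The policies $\hat\pi^{(i)}_{h,h}$ take no actions. The set $\Psi^{(1)}$ consists of this empty policy, since no action precedes layer 1. Let $\mathcal Y=\mathcal A\times[S]$.

**Algorithm 1: MusIK$(\Phi,n)$.** For $h=2,\dots,H$, and for $t=h-1,\dots,1$, perform *round* $(t,h)$:

1. **Collect data.** In each of $n$ fresh episodes, follow a uniformly random member of $\Psi^{(t)}$ to layer $t$. Draw $y=(a,j)$ uniformly from $\mathcal Y$, play $a$, and then follow $\hat\pi^{(j)}_{t+1,h}$. Record $(x_t,x_h,y)$.

2. **Fit inverse kinematics.** Over all $\phi\in\Phi$ and all conditional distributions $f$ on $\mathcal Y$ given a pair in $[S]^2$, compute
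$$
(\hat f_{t,h},\hat\phi_{t,h})\in\arg\max_{f,\phi}\sum_{(x,x',y)}\log f\big(y\mid\phi(x),\phi(x')\big).
$$

3. **Compose policies.** Let $\hat y_{t,h}(x,i)\in\arg\max_y\hat f_{t,h}(y\mid\hat\phi_{t,h}(x),i)$. On seeing $x_t$, the policy $\hat\pi^{(i)}_{t,h}$ computes $(a,j)=\hat y_{t,h}(x_t,i)$, plays $a$, and then follows $\hat\pi^{(j)}_{t+1,h}$.

After round $(1,h)$, set $\Psi^{(h)}=\{\hat\pi^{(i)}_{1,h}:i\in[S]\}$.

Ties may be broken arbitrarily. The algorithm uses $n\binom H2$ episodes.

### 3.3 Main Result

Our goal is the following theorem.

**Theorem 3.1 (MFR, Theorem 3.2).** *There is an absolute constant $c$ with the following property. Let $\varepsilon,\delta\in(0,1)$, let Assumption 2.1 hold, and suppose*

$$
n\ge\frac{cA^2S^{10}H^2\big(S^3A\log n+\log(|\Phi|H^2/\delta)\big)}{\varepsilon^2}.\tag{1}
$$

*With probability at least $1-\delta$, for every $h\in[H]$, the set $\Psi^{(h)}$ is a $(1/4,\varepsilon)$-policy cover for layer $h$. For the least such $n$, the number of episodes is*

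$$
\widetilde O(1)\cdot A^2S^{10}H^4\big(AS^3+\log(|\Phi|H^2/\delta)\big)/\varepsilon^2.
$$

We deduce it, with $c=64$, from a bound that holds at every sample size.

**Theorem 3.2 (Coverage guarantee for MusIK).** *Let Assumption 2.1 hold, let $n\ge1$ and $\delta\in(0,1)$, and put*

$$
L=AS^3\log(n+1)+\log(|\Phi|H^2/\delta).
$$

*With probability at least $1-\delta$, for all $\theta\in(0,1)$, $h\in[H]$, and $z\in\mathcal S_h$,*

$$
\max_{\psi\in\Psi^{(h)}}d^\psi(z)\ \ge\ (1-\theta)\,d^\star(z)-\frac{4AS^2H^3L}{\theta n}.\tag{2}
$$

**Proof of Theorem 3.1.** The case $H=1$ is trivial. Otherwise (1) forces $n\ge2$, so $\log(n+1)\le2\log n$. Since $H\le S$, condition (1) with $c=64$ implies

$$
n\ge 32AS^2H^3L/\varepsilon.\tag{3}
$$

Take $\theta=1/2$. The right side of (2) is then at least $d^\star(z)/2-\varepsilon/4$, which is at least $d^\star(z)/4$ when $d^\star(z)\ge\varepsilon$. Multiplying the least admissible $n$ by $\binom H2$ gives the episode count. ∎

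**Remark 3.1.** Condition (3) alone suffices, which gives the last entry of Table 1. Thus the $1/\varepsilon^2$ lower bound for finding an $\varepsilon$-optimal policy does not extend to $(1/4,\varepsilon)$-policy covers. For tabular MDPs, a $1/\varepsilon$ rate for multiplicative coverage already appears in Jin et al. (2020).

## 4 Overview of Analysis

Section 4.1 gives the deterministic inequality. Section 4.2 supplies its hypotheses for MusIK, and Section 4.3 combines the two.

### 4.1 Key Analysis Tool: A Clipping Inequality

In the next lemma, think of $\nu_h$ as the occupancy of a comparator policy and of $u_h$ as the learner's coverage. The entry $V_{t,h}(s,z)$ is the learner's probability of getting from $s$ to $z$ when it aims for $z$, and $\Delta_{t,h}$ is a Bellman error.

**Lemma 4.1 (Clipping inequality).** *Let $P_t$ be substochastic $\mathcal S_t\times\mathcal S_{t+1}$ matrices, and put $\nu_h=\rho P_1\cdots P_{h-1}$. Let $u_h$ be nonnegative vectors on $\mathcal S_h$. Let $V_{t,h}$ and $\Delta_{t,h}$ be nonnegative $\mathcal S_t\times\mathcal S_h$ matrices such that, for all $h\in[H]$ and $t<h$,*

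$$
V_{h,h}=I,\qquad \rho V_{1,h}\le u_h,\qquad P_tV_{t+1,h}\le V_{t,h}+\Delta_{t,h}.\tag{4}
$$

*(The first two conditions are also imposed for $h=1$.) Then, for all $h\in[H]$ and $z\in\mathcal S_h$,*

$$
\nu_h(z)\le u_h(z)+\sum_{1\le t<k\le h}\|u_t\Delta_{t,k}\|_1.
$$

The usual performance difference lemma weights errors by $\nu_t$, which the data may not cover. Lemma 4.1 weights them by $u_t$, which the data cover by construction. In exchange, it sums the errors over all intermediate targets.

### 4.2 From Inverse Kinematics to Bellman Errors

**Random goal observations.** Define the learner's coverage by

$$
u_h(z)=\max_{\psi\in\Psi^{(h)}}d^\psi(z).
$$

Let $R^{(i)}_{t,h}(s,z)$ be the probability that $\hat\pi^{(i)}_{t,h}$ reaches $z\in\mathcal S_h$ when started at $s\in\mathcal S_t$ with $x_t\sim q(\cdot\mid s)$. To aim for $z$, we draw an independent observation from $z$ and use its decoded value as the policy index. That is, we set $V_{h,h}=I$ and

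$$
V_{t,h}(s,z)=\mathbb E_{x'\sim q(\cdot\mid z)}\,R^{(\hat\phi_{t,h}(x'))}_{t,h}(s,z)\qquad(t<h).\tag{5}
$$

This draw takes place only in the analysis. Column $z$ of $V_{t,h}$ is a convex combination of the columns $R^{(i)}_{t,h}(\cdot,z)$. Hence, for every distribution $v$ on $\mathcal S_t$,

$$
(vV_{t,h})(z)\le\max_{i\in[S]}\,(vR^{(i)}_{t,h})(z).\tag{6}
$$

This also holds for $t=h$, since $R^{(i)}_{h,h}=I$. Taking $t=1$ and $v=\rho$ gives $\rho V_{1,h}\le u_h$, so the first two conditions in (4) hold.

**The Bayes predictor.** Fix a round $(t,h)$, condition on the earlier rounds, and drop the subscripts on $\hat f,\hat\phi,\hat y$. Let $\mu_t$ be the law of $s_t$ under the roll-in. Since $|\Psi^{(t)}|\le S$,

$$
u_t\le S\mu_t.\tag{7}
$$

For $s\in\mathcal S_t$, $z\in\mathcal S_h$, and $y=(a,j)$, define

$$
Q(s,y,z)=\sum_{s'}T(s'\mid s,a)\,R^{(j)}_{t+1,h}(s',z),\qquad Z(s,z)=\sum_{y\in\mathcal Y}Q(s,y,z).
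$$

The roll-out policy reads no observation before layer $t+1$. So $Q(s,y,z)$ is the probability of reaching $z$ after choosing $y$ at $s$, whatever observations have been seen up to layer $t$. A sample $(s_t,x_t,y,s_h,x_h)$ therefore has law

$$
\mu_t(s)\,q(dx\mid s)\,\frac{Q(s,y,z)}{AS}\,q(dx'\mid z).\tag{8}
$$

Let $f_\star(y\mid s,z)=Q(s,y,z)/Z(s,z)$, taking the uniform distribution for pairs in $[S]^2$ where this ratio is undefined. By (8) and decodability, the conditional law of $y$ given the two observations is

$$
g_\star(y\mid x,x')=f_\star\big(y\mid\phi_\star(x),\phi_\star(x')\big).
$$

Write $\hat g(y\mid x,x')=\hat f(y\mid\hat\phi(x),\hat\phi(x'))$ for the fitted law. Its Hellinger error is

$$
D(x,x')=\Big\|\sqrt{\hat g(\cdot\mid x,x')}-\sqrt{g_\star(\cdot\mid x,x')}\Big\|_2,\qquad e_{t,h}=\mathbb E\,D(x_t,x_h)^2,
$$

where the expectation is over a fresh sample from (8).

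**Lemma 4.2 (MLE guarantee).** *Under Assumption 2.1, with probability at least $1-\delta$, every round satisfies $e_{t,h}\le2L/n$.*

**A local error guarantee.** Since $Z$ does not depend on $y$, maximizing $f_\star$ over $y$ also maximizes $Q$. The last lemma is a robust form of this fact.

**Lemma 4.3 (Local error guarantee).** *For every $\gamma\in(0,1)$ and $t<h$, there is a nonnegative matrix $\Delta_{t,h}$ such that, for all Markov policies $\pi$,*

$$
\gamma P^\pi_tV_{t+1,h}\le V_{t,h}+\Delta_{t,h}
\qquad\text{and}\qquad
\|u_t\Delta_{t,h}\|_1\le\frac{4AS^2}{1-\gamma}\,e_{t,h}.
$$

Neither lemma requires the earlier sets $\Psi^{(t)}$ to be good covers.

### 4.3 Proof of Theorem 3.2

Work on the event of Lemma 4.2. Fix $\theta\in(0,1)$ and a Markov policy $\pi$, and put $\gamma=1-\theta/H$. By (6) and Lemma 4.3, the conditions (4) hold for the substochastic matrices $P_t=\gamma P_t^\pi$. For these matrices,

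$$
\nu_h(z)=\gamma^{h-1}d^\pi(z)\ge(1-\theta)\,d^\pi(z).
$$

The sum in Lemma 4.1 has at most $H^2/2$ terms, so

$$
(1-\theta)\,d^\pi(z)\le u_h(z)+\frac{H^2}{2}\cdot\frac{4AS^2H}{\theta}\cdot\frac{2L}{n}.
$$

Maximizing over $\pi$ gives (2). ∎

## 5 Discussion

To analyze MusIK, one need not decide in advance which states are worth covering. It is enough that the learner's errors are small where it actually goes, for every later target. Lemma 4.1 expresses this without reference to observations or likelihoods, so it applies to any method whose value functions satisfy (4).

The same argument gives additive coverage. With $\theta=\varepsilon/2$ and $n\ge16AS^2H^3L/\varepsilon^2$, inequality (2) yields $u_h(z)\ge d^\star(z)-\varepsilon$ for all states. We have not tried to optimize the dependence on $S$ and $H$. It would also be interesting to know whether clipping can replace truncation in the model-free analysis of low-rank MDPs.

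## Appendix A: Proof of the Clipping Inequality

**Proof of Lemma 4.1.** Push $\rho$ through the matrices $P_t$, discarding at each layer the mass in excess of $u_t$:

$$
p_1=\rho,\qquad m_t=\min(p_t,u_t),\qquad p_{t+1}=m_tP_t.
$$

The vector $m_t$ is nonnegative and lies below both $p_t$ and $u_t$. So for $t<k$, condition (4) gives

$$
p_{t+1}V_{t+1,k}\le m_tV_{t,k}+m_t\Delta_{t,k}\le p_tV_{t,k}+u_t\Delta_{t,k}.
$$

Telescope over $t=1,\dots,k-1$, using $V_{k,k}=I$ and $p_1V_{1,k}\le u_k$. This gives $p_k\le u_k+\sum_{t<k}u_t\Delta_{t,k}$. The mass discarded at layer $k$ therefore satisfies

$$
0\le p_k-m_k=(p_k-u_k)_+\le\sum_{t<k}u_t\Delta_{t,k}.
$$

Next, $\nu_1=p_1$, and $\nu_k-m_k=(\nu_{k-1}-m_{k-1})P_{k-1}+(p_k-m_k)$ for $k\ge2$. Since each $P_{k-1}$ is substochastic,

$$
\|\nu_h-m_h\|_1\le\sum_{k\le h}\|p_k-m_k\|_1\le\sum_{t<k\le h}\|u_t\Delta_{t,k}\|_1.
$$

The claim follows from $m_h\le u_h$. ∎

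## Appendix B: Proofs for Block MDPs

Both proofs concern a fixed round $(t,h)$ and use the notation of Section 4.2.

### B.1 Proof of Lemma 4.2 (MLE Guarantee)

Given the earlier rounds, the samples $(w_\ell,y_\ell)_{\ell\le n}$ are i.i.d., where $w=(x,x')$ denotes the pair of observations. Let $\mathcal G$ be the set of functions

$$
g(y\mid x,x')=\frac{N(\phi(x),\phi(x'),y)}{\sum_{y'}N(\phi(x),\phi(x'),y')},
\qquad \phi\in\Phi,\quad N:[S]^2\times\mathcal Y\to\{0,\dots,n\},
$$

with $0/0=0$. This set does not depend on the data, and $|\mathcal G|\le|\Phi|(n+1)^{AS^3}$.

Let $\tilde g\in\mathcal G$ be given by $\hat\phi$ and the observed counts of $(\hat\phi(x),\hat\phi(x'),y)$. A multinomial likelihood is uniquely maximized by the empirical frequencies. Hence $\tilde g=\hat g$ on decoded pairs that occur in the data, and $\tilde g=0$ on the others. In particular, $\tilde g\le\hat g$, and the two have the same likelihood. By realizability, that likelihood is at least the likelihood of $g_\star$.

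For a fixed $g\ge0$, put $\beta(g)=\mathbb E_w\sum_y\sqrt{g(y\mid w)\,g_\star(y\mid w)}$. Markov's inequality gives

$$
\mathbb P\left[\prod_{\ell=1}^n\sqrt{\frac{g(y_\ell\mid w_\ell)}{g_\star(y_\ell\mid w_\ell)}}\ge1\right]\le\beta(g)^n\le e^{-n(1-\beta(g))}.
$$

Take a union bound over those $g\in\mathcal G$ with $\beta(g)<1-L/n$. Except with probability $|\mathcal G|e^{-L}\le\delta/H^2$, all of them have smaller likelihood than $g_\star$, so $\tilde g$ is not among them. In that case,

$$
e_{t,h}=2-2\beta(\hat g)\le2-2\beta(\tilde g)\le2L/n.
$$

Averaging over the earlier rounds and taking a union bound over the fewer than $H^2$ rounds completes the proof. ∎

### B.2 Proof of Lemma 4.3 (Local Error Guarantee)

Fix $s\in\mathcal S_t$ and $z\in\mathcal S_h$. Let $\mathbb E_{s,z}$ denote expectation over independent $x\sim q(\cdot\mid s)$ and $x'\sim q(\cdot\mid z)$. Abbreviate $\hat y=\hat y(x,\hat\phi(x'))$ and $D=D(x,x')$. By (5) and Step 3 of the algorithm,

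$$
V_{t,h}(s,z)=\mathbb E_{s,z}\,Q(s,\hat y,z).\tag{9}
$$

The label $\hat y$ maximizes $\hat g(\cdot\mid x,x')$, and $g_\star(\cdot\mid x,x')=f_\star(\cdot\mid s,z)$ almost surely. Hence, for every $y$,

$$
\sqrt{f_\star(y\mid s,z)}
\le\sqrt{\hat g(y\mid x,x')}+D
\le\sqrt{\hat g(\hat y\mid x,x')}+D
\le\sqrt{f_\star(\hat y\mid s,z)}+2D.
$$

Squaring and using $(b+c)^2\le b^2/\gamma+c^2/(1-\gamma)$ and $\gamma\le1$, we get

$$
\gamma f_\star(y\mid s,z)\le f_\star(\hat y\mid s,z)+\frac{4D^2}{1-\gamma}.
$$

Multiply by $Z(s,z)$ and apply $\mathbb E_{s,z}$. Since $Zf_\star=Q$, including when $Z=0$, identity (9) gives

$$
\gamma\max_yQ(s,y,z)\le V_{t,h}(s,z)+\Delta_{t,h}(s,z),
\qquad\text{where}\quad
\Delta_{t,h}(s,z):=\frac{4Z(s,z)}{1-\gamma}\,\mathbb E_{s,z}D^2.
$$

For each action $a$, inequality (6) at layer $t+1$ with $v=T(\cdot\mid s,a)$ gives

$$
\sum_{s'}T(s'\mid s,a)\,V_{t+1,h}(s',z)\le\max_jQ(s,(a,j),z).
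$$

Averaging over the action that $\pi$ takes at $s$ shows that $(P_t^\pi V_{t+1,h})(s,z)\le\max_yQ(s,y,z)$. This proves the first claim.

Finally, summing (8) over $y$ yields

$$
e_{t,h}=\frac1{AS}\sum_{s,z}\mu_t(s)\,Z(s,z)\,\mathbb E_{s,z}D^2.
$$

Together with (7), this proves the second claim:

$$
\|u_t\Delta_{t,h}\|_1\le S\,\|\mu_t\Delta_{t,h}\|_1=\frac{4AS^2}{1-\gamma}\,e_{t,h}.\qquad∎
$$
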